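# WHAT GENERIC ONE-BIT MATRIX COMPLETION LOSES IN RANKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of rating differences can be estimated from binary comparisons by fitting the ratings directly or by generic one-bit matrix completion. We ask how much the generic method loses. With $n$ items and $d$ comparisons per item, its known mean squared error bound is $d^{-1/2}$, against $d^{-1}$ for the direct method. For regularly spaced ratings we show that the true error is $d^{-1}+n^{-2/5}d^{-3/10}$, up to a factor $\sqrt{\log n}$ in the first term. The generic method is therefore nearly optimal up to about $n^{11/7}$ comparisons and polynomially suboptimal beyond. None of this loss need reach the ranking. The Borda count of the completed matrix attains the optimal rate in Kendall distance, and ranking by average fitted winning probability matches the direct method even in the leading constant.

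**Key words.** one-bit matrix completion, Bradley–Terry–Luce model, Borda count, Kendall distance, overfitting, spectral edge

## 1. Introduction

Suppose that $n$ items have ratings $r_1,\dots,r_n$, and that we see the winners of comparisons between randomly chosen pairs. In the Bradley–Terry–Luce model the log-odds form the rank-two matrix $M=re^T-er^T$, where $e$ is the all-ones vector. Massimino and Davenport [14] describe two ways to use such data. The *naïve approach* maximizes the likelihood over a nuclear norm ball, as in [7], and averages the rows of the result. The *direct approach* maximizes the likelihood over rating vectors.

They favor the direct approach, on the evidence of a simulation and two upper bounds. However, one of these bounds limits the largest rating and the other limits the sum of the ratings. This leaves open how the two approaches compare on the same data.

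There is reason to expect a real loss. The radius prescribed for the ball is at least $\sqrt2$ times the nuclear norm of $M$, and the program spends the surplus on fitting noise. We show that the surplus goes to the leading singular directions of the noise, and that the square-root edge of the noise spectrum determines its cost. We also show that this cost cancels when fitted probabilities are averaged along rows.

Section 2 bounds the error of the Borda count. Section 3 finds the error of the completed matrix, and Section 4 compares the rankings. Section 5 discusses earlier work.

## 2. The Naïve Approach

Let $f(x)=1/(1+\exp(-x))$. Each pair is compared independently with probability $p$, and $d=np$. Let $A$ be the adjacency matrix of the comparisons. The outcomes $Y_{ij}=1-Y_{ji}\in\{0,1\}$ are independent across pairs and of $A$, with mean $f(M_{ij})$. The log-likelihood is

$$F(X)=\sum_{i\ne j}A_{ij}\big[Y_{ij}\log f(X_{ij})+(1-Y_{ij})\log(1-f(X_{ij}))\big].$$

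Fix $0<\rho<\alpha$ and suppose that $r\in[0,\rho]^n$. The naïve approach solves

$$\text{maximize } F(X)\quad\text{subject to}\quad \|X\|_*\le R:=\sqrt2\,\alpha n,\quad \|X\|_\infty\le\alpha. \tag{2.1}$$

This concave program is invariant under $X\mapsto -X^T$, so the skew-symmetric part of a solution is again a solution. Let $\widehat M$ be any skew-symmetric solution, selected as a function of the data, and put $\Delta=\widehat M-M$. The Borda count of [14] is $\widehat r=\widehat Me/n$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\circ$ for the entrywise product. The cut norm $\|X\|_\square=\max_{x,y\in\{\pm1\}^n}x^TXy$ satisfies

$$\|Xe\|_1\le\|X\|_\square\le\min\{n\|X\|,\|X\|_1\},\qquad \|B\circ X\|_\square\le\|B\|\,\|X\|_*. \tag{2.2}$$

The Kendall distance $K(x,y)$ is the fraction of pairs that $x$ and $y$ order differently, with ties broken arbitrarily. Let $r^0$ be $r$ minus its mean. Positive constants $c,C$ may depend on $\rho$ and $\alpha$.

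**Theorem 2.1.** *If $d\ge\log n$, then for every $r\in[0,\rho]^n$,*

$$\frac1n\,\mathbb E\|\widehat r-r^0\|_1\le\frac1{n^2}\,\mathbb E\|\widehat M-M\|_\square\le\frac{C}{\sqrt d}.$$

*If the ratings are at least $a/n$ apart, then $\mathbb E K(\widehat r,r)\le C/(a\sqrt d)$.*

For evenly spaced ratings, $d^{-1/2}$ is the optimal order in Kendall distance [4, Theorem 3.2]. The Frobenius bound in [7, 14] gives only $d^{-1/4}$.

*Proof.* Applying functions entrywise, define

$$E=A\circ(Y-f(M)),\quad G=A\circ(f(\widehat M)-f(M)),\quad W=f'(M),\quad \bar A=A-\mathbb EA.$$

The matrices $E$ and $\bar A\circ W$ have independent centered entries above the diagonal, bounded by $1$ and of variance at most $p$. Their operator norms are therefore $O(\sqrt d+\sqrt{\log n})=O(\sqrt d)$ in $L^2$ [2].

Since $0$ is strictly feasible in (2.1), the optimality conditions give

$$E-G=\lambda H+\Lambda, \tag{2.3}$$

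where $\lambda\ge0$, $H\in\partial\|\widehat M\|_*$, $\lambda\|\widehat M\|_*=\lambda R$, and $\langle\Lambda,\widehat M\rangle=\alpha\|\Lambda\|_1$. Set

$$R'=R-\|M\|_*,\qquad Q=\|A\circ\Delta\|_F^2+\|\Lambda\|_1.$$

We have $R'\asymp n$, because $\|M\|_*=2\sqrt n\|r^0\|_2\le\rho n$. Moreover,

$$\langle G,\Delta\rangle\ge f'(\alpha)\|A\circ\Delta\|_F^2,\quad \langle\Lambda,\Delta\rangle\ge(\alpha-\rho)\|\Lambda\|_1,\quad \lambda\langle H,\Delta\rangle\ge\lambda R'.$$

Pairing (2.3) with $\Delta$ thus yields

$$cQ+\lambda R'\le\langle E,\Delta\rangle\le2R\|E\|. \tag{2.4}$$

In particular, $\mathbb EQ\le Cn\sqrt d$ and $\mathbb E\lambda\le C\sqrt d$.

By (2.3) and Taylor's formula,

$$p\big(f(\widehat M)-f(M)\big)=E-\lambda H-\Lambda-\bar A\circ W\circ\Delta-\Gamma, \tag{2.5}$$

where $|\Gamma_{ij}|\le(A_{ij}+p)\Delta_{ij}^2$. Lemma 2.2 below gives $\mathbb E\|\Gamma\|_1\le C\,\mathbb EQ$. By (2.2), every term on the right of (2.5) has expected cut norm $O(n\sqrt d)$. A second use of Taylor's formula and Lemma 2.2 gives $\mathbb E\|W\circ\Delta\|_\square\le Cn^2/\sqrt d$. Since

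$$1/W_{ij}=2+\exp(r_i)\exp(-r_j)+\exp(-r_i)\exp(r_j),$$

entrywise division by $W$ increases the cut norm by at most a factor $2+2\exp\rho$. As $\widehat r-r^0=\Delta e/n$, the first claim follows.

A pair can be misordered only if $|r_i-r_j|\le2\max_{h\in\{i,j\}}|\widehat r_h-r^0_h|$. There are at most $4n\|\widehat r-r^0\|_1/a$ such pairs. ∎

**Lemma 2.2.** *We have $p\,\mathbb E\|\Delta\|_F^2\le(1+\exp\rho)\,\mathbb E\|A\circ\Delta\|_F^2$.*

*Proof.* Fix a pair $\{i,j\}$ and condition on the data for all other pairs. Let $X^0,X^+,X^-$ be the selected solutions when this pair is not compared, is won by $i$, and is won by $j$. Adding the two optimality inequalities between $X^0$ and $X^+$ gives $\log f(X^+_{ij})\ge\log f(X^0_{ij})$. The same argument applies to $X^-$, so

$$X^-_{ij}\le X^0_{ij}\le X^+_{ij}.$$

Hence $\Delta_{ij}^2\le\max_\pm(X^\pm_{ij}-M_{ij})^2$ in all three cases. Each of the two observed cases has probability at least $p/(1+\exp\rho)$. Take expectations and sum over pairs. ∎

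## 3. The Error of the Completed Matrix

From now on we assume that

$$r_i=g(i/n),\qquad d/\log n\to\infty, \tag{3.1}$$

where $g:[0,1]\to[0,\rho]$ is a fixed $C^1$ function with $g'>0$. The estimators use neither $g$ nor the order of the labels. Constants may now depend on $g$, and $n$ is large. Put

$$w(x,y)=f'(g(x)-g(y)),\qquad k_*=\min\Big\{\sqrt{d/\log n},\ (n/\sqrt d)^{2/5}\Big\},$$

and note that $k_*\to\infty$.

**Theorem 3.1.** *Under (3.1),*

$$\frac cd\le\frac1{n^2}\,\mathbb E\|\widehat M-M\|_F^2\le C\left(\frac{\sqrt{\log n}}{d}+\frac1{n^{2/5}d^{3/10}}\right).$$

*If $d\ge n^{4/7}(\log n)^{5/7}$, so that the second term is the larger, then*

$$\frac1{n^2}\,\mathbb E\|\widehat M-M\|_F^2\asymp\frac1{n^{2/5}d^{3/10}}.$$

In a full round robin the error is thus of exact order $n^{-7/10}$. The earlier bound is $n^{-1/2}$, and the direct approach achieves $n^{-1}$.

*Proof.* Let $\Pi$ be the projection onto $\{r,e\}^\perp$. Then $\|M+\Pi\Delta\Pi\|_*=\|M\|_*+\|\Pi\Delta\Pi\|_*$. The matrix $\Delta-\Pi\Delta\Pi$ has rank at most four, so its nuclear norm is at most $2\|\Delta\|_F$. Therefore

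$$\|\Delta\|_*\le R'+4\|\Delta\|_F. \tag{3.2}$$

Let $\lambda_0\asymp\sqrt d$ be the spectral edge supplied by Lemma 3.2 below. From (2.4) and (3.2),

$$Q+n|\lambda-\lambda_0|\le C\big[n(\lambda_0-\lambda)_++n(\|E\|-\lambda_0)_++\|E\|\|\Delta\|_F\big]. \tag{3.3}$$

To bound $\lambda$ from below, take the matrix $Z$ of Lemma 3.2(iii) with $k=\lfloor c_1k_*\rfloor$. Write $Z=Z'+Z''$, where $Z''$ keeps the entries of modulus greater than a small constant $\delta$. Pairing (2.3) with $Z'$ gives

$$\lambda\|Z'\|_*\ge\langle E,Z'\rangle-\sqrt Q\,\|A\circ Z\|_F-\delta Q.$$

Since $\|Z''\|_*\le\|Z''\|_1$ and $\|E\|_\infty\le1$, it follows that

$$(\lambda_0-\lambda)_+\|Z\|_*\le\big(\lambda_0\|Z\|_*-\langle E,Z\rangle\big)_++(\lambda_0+1)\|Z''\|_1+\delta^{-1}\|A\circ Z\|_F^2+2\delta Q.$$

On the event $\|Z\|_*\ge cn$, substitute this in (3.3), choosing $\delta$ small enough to absorb the last term. The complementary event has probability $O(1/n)$. By (2.4) and Cauchy–Schwarz, it contributes $O(n)$ to the mean of the left side of (3.3).

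Now $\|Z''\|_1\le\delta^{-19}\sum Z_{ij}^{20}$, and Lemma 2.2 gives $\mathbb E\|E\|\|\Delta\|_F\le C\sqrt{n\,\mathbb EQ}$. Applying Lemma 3.2 and absorbing this square root, we obtain

$$\mathbb EQ+n\,\mathbb E|\lambda-\lambda_0|\le C\Big(n\sqrt{\log n}+\frac{n\sqrt d}k+dk^{3/2}\Big)\le\frac{Cn\sqrt d}{k_*}. \tag{3.4}$$

By Lemma 2.2, $n^{-2}\mathbb E\|\Delta\|_F^2\le C/(k_*\sqrt d)$. This is the upper bound.

Suppose next that $d\ge n^{4/7}(\log n)^{5/7}$, so that $k_*=(n/\sqrt d)^{2/5}$. Let $h=\lfloor c_2k_*\rfloor$, and let $J$ count the singular values of $E$ above $\lambda_0(1-1/h)$. For small $c_2$, Markov's inequality, (3.4), and Lemma 3.2(i)–(ii) show that with probability at least $1/2$,

$$\lambda\ge\lambda_0\Big(1-\frac1{2h}\Big),\qquad\|E\|\le\lambda_0\Big(1+\frac1h\Big),\qquad J\le Cnh^{-3/2}.$$

On this event, (2.4) and von Neumann's trace inequality give

$$\lambda R'\le\langle E,\Delta\rangle\le\lambda_0\Big(1-\frac1h\Big)\|\Delta\|_*+\frac{2\lambda_0}h\sqrt J\,\|\Delta\|_F.$$

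With (3.2), this implies $R'\le(8h+4\sqrt J)\|\Delta\|_F$. Also $h^{7/2}\le k_*\cdot n/\sqrt d\le n$. Hence $\|\Delta\|_F^2\ge cnh^{3/2}\asymp n^{8/5}d^{-3/10}$, as required.

The lower bound $c/d$ is obtained in the proof of Theorem 4.1, which does not use it. ∎

**Lemma 3.2.** *There are constants $L>0$ and $c_1\in(0,1)$ for which the following hold, with $\lambda_0=L\sqrt d$ and $\widehat E=E/\lambda_0$.*

*(i) Let $X$ be skew-symmetric with independent centered entries above the diagonal. If $|X_{ij}|\le2$ and $\mathbb EX_{ij}^2\le\theta pW_{ij}$ for some $\theta\in[1,2]$, then $\mathbb E(\|X\|-\sqrt\theta\lambda_0)_+\le C\sqrt{\log n}$.*

*(ii) For $2\le k\le c_1\sqrt d$, we have $\mathbb E\operatorname{tr}(\widehat E^T\widehat E)^k\asymp nk^{-3/2}$.*

*(iii) For $4\le k\le c_1\sqrt{d/\log n}$ and $q=2k-1$, the matrix $Z=q^{3/2}\widehat E(\widehat E^T\widehat E)^{k-1}$ satisfies*

$$\mathbb P(\|Z\|_*<cn)\le\frac Cn,\qquad \mathbb E\big(\lambda_0\|Z\|_*-\langle E,Z\rangle\big)_+\le\frac{Cn\sqrt d}k,$$

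$$\mathbb E\sum_{i,j}Z_{ij}^{20}\le\frac{Cn}d,\qquad\mathbb E\|A\circ Z\|_F^2\le C(n+dk^{3/2}).$$

*Proof.* We compare $E$ with a dense matrix whose dimension is of order $d$. We repeatedly use Talagrand's convex concentration inequality: a convex $1$-Lipschitz function of independent, uniformly bounded variables has sub-Gaussian tails of constant scale about its median.

*Step 1: the dense matrix.* Let $\gamma_{ab}$, $1\le a\le b\le N$, be independent, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean zero and variance one, and all higher moments are at least one. Let $S$ be the symmetric matrix with entries $\sqrt{w(a/N,b/N)}\,\gamma_{ab}$.

For a tree $T$, let $t(T)=\int\prod_{uv\in T}w(x_u,x_v)\,dx$, with each variable ranging over $[0,1]$. Let $t_k$ be the sum of $t(T)$ over rooted plane trees with $k$ edges. By Wigner's moment expansion, $t_k$ is the $2k$th moment of the limiting spectral density of $S/\sqrt N$. Let $L$ be the right edge of this density.

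Since $w$ is positive and Lipschitz, the following facts from [1, Theorems 1.7 and 4.1, Corollary 1.10] apply. The density of states $\varrho_N$ vanishes like a square root at its extreme edges $\pm L_N$, uniformly in $N$. For any $\epsilon,D>0$, outside an event of probability $O(N^{-D})$, we have $\|S\|/\sqrt N\le L_N+N^{\epsilon-2/3}$ and

$$\operatorname{Im}\big(S/\sqrt N-z\big)^{-1}_{aa}\le C\sqrt y+N^\epsilon\Big(\frac1{N^{1/2}y^{1/4}}+\frac1{Ny}\Big)$$

for all $a$ and all $z=\pm L_N+\mathrm iy$ with $N^{-1/2}\le y\le1$.

The even moments of $\varrho_N$ are Riemann sums within a factor $\exp(Ck/N)$ of $t_k$. Hence $L_N=L+O(1/N)$, and the square-root edge gives

$$t_k\asymp k^{-3/2}L^{2k}. \tag{3.5}$$

Put $\widehat S=S/(L\sqrt N)$. The resolvent bound above is $O(\sqrt y)$. So the spectral measure of $\widehat S$ at any coordinate gives mass $O(y^{3/2})$ to $\{|x|\ge1-y\}$ when $y\ge N^{-1/2}$. Outside an event of probability $O(N^{-D})$, we therefore have

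$$\|\widehat S\|\le1+N^{-1/2},\qquad(|\widehat S|^j)_{aa}\le C(1+j)^{-3/2}\quad(0\le j\le2\sqrt N). \tag{3.6}$$

The same holds for each minor $\widehat S^{(a)}$ obtained by deleting an index, since its profile is uniformly Lipschitz and within $O(1/N)$ of $w$. Convex concentration also gives, for all $\ell\ge1$,

$$\mathbb E\|\widehat S\|^\ell\le C\exp(C\ell^2/N). \tag{3.7}$$

Let $q\le\sqrt N$ and $a\ne b$. Splitting a walk at its last visit to $a$ gives

$$(\widehat S^q)_{ab}=\sum_{j<q}(\widehat S^j)_{aa}\sum_{a'\ne a}\widehat S_{aa'}\big((\widehat S^{(a)})^{q-1-j}\big)_{a'b}.$$

Condition on the minor. By Hoeffding's inequality and (3.6), the inner sums are at most $CN^{1/40-1/2}(q-j)^{-3/4}$ in modulus, outside an event of probability $O(N^{-D})$. Thus

$$q^{3/2}|(\widehat S^q)_{ab}|\le Cq^{3/4}N^{1/40-1/2}\le CN^{-1/10}.$$

For a matrix $X$, let $X^{[q]}_{ab}$ be the part of $(X^q)_{ab}$ contributed by walks that use the edge $\{a,b\}$. Let $\widehat S_0$ be $\widehat S$ with that edge set to zero. Then

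$$\widehat S^j-\widehat S_0^j=\sum_{i<j}\widehat S^i(\widehat S-\widehat S_0)\widehat S_0^{j-1-i}.$$

By (3.6) and Cauchy–Schwarz, all entries of $\widehat S^i$ are $O((1+i)^{-3/2})$. Also $|\widehat S_{ab}|\le CN^{-1/2}$ and $\sum_{i<j}(1+i)^{-3/2}(j-i)^{-3/2}\le Cj^{-3/2}$. For large $N$, induction on $j$ shows that the entries of $\widehat S_0^j$ indexed by $\{a,b\}$ are $O((1+j)^{-3/2})$. The same identity then gives $q^{3/2}|\widehat S^{[q]}_{ab}|\le CN^{-1/2}$.

By (3.7) and Cauchy–Schwarz, the exceptional events are negligible in expectation when $D$ is large. So for $q\le\sqrt N$,

$$\mathbb E\operatorname{tr}\widehat S^{2q}\le\frac{CN}{q^{3/2}},\quad\mathbb E\sum_{a\ne b}\big(q^{3/2}(\widehat S^q)_{ab}\big)^{20}\le C,\quad\mathbb E\sum_{a\ne b}\big(q^{3/2}\widehat S^{[q]}_{ab}\big)^2\le CN. \tag{3.8}$$

*Step 2: comparison.* Let $T$ be a tree with $v\le N$ vertices. We claim that the average of $\prod_{uu'\in T}w(\phi(u)/N,\phi(u')/N)$ over injective labelings $\phi$ is within a factor $C\exp(Cv^2/N)$ of $t(T)$.

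To see this, draw $N$ independent uniform points in $[0,1]$. Their ranks form a uniform permutation, independent of the order statistics. Replacing each point by its rank divided by $N$ moves it by at most the Kolmogorov statistic $D_N$, which depends only on the order statistics. This changes the product by at most a factor $\exp(CvD_N)$. The claim follows from the Dvoretzky–Kiefer–Wolfowitz bound $\mathbb P(D_N>x)\le2\exp(-2Nx^2)$.

Each quantity in (3.8) is a sum over tuples of walks with connected union and a fixed total length $\ell$. Group the tuples by *shape*, meaning their class under relabeling of the vertices. Only shapes that use each of their edges at least twice have nonzero mean. For such a shape $s$, with $v\le\ell/2+1$ vertices, choose a spanning tree $T_s$ and set

$$\omega_s=2^{\ell-2(v-1)}t(T_s),\qquad\beta=2/\sqrt{\min w}.$$

Let $X$ be as in (i), and consider an edge used $m\ge2$ times. For $X$, its moment has modulus at most $2^{m-2}\theta pw$ and also at most $2^m$. For $\beta S$, its moment is at least $2^{m-2}\beta^2w$ and also at least $2^m$. Use the first bounds on $T_s$ and the second bounds on the other edges. For $\ell\le N\le n$, the expected contributions of $s$ then satisfy

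$$|\text{contribution for }X|\le C\exp(C\ell^2/n)\,n(\theta d)^{v-1}\omega_s, \tag{3.9}$$

$$\text{contribution for }\beta S\ge c\exp(-C\ell^2/N)\,N(\beta^2N)^{v-1}\omega_s. \tag{3.10}$$

Take $N=\lceil\theta d/\beta^2\rceil$. If $\Sigma$ denotes the sum over any family of shapes of length $\ell\le N$, we obtain

$$\Big|\mathbb E\,\Sigma\Big(\frac X{\sqrt\theta\lambda_0}\Big)\Big|\le C\exp(C\ell^2/d)\,\frac nN\,\mathbb E\,\Sigma(\widehat S). \tag{3.11}$$

The right side can only increase when the family is enlarged.

*Step 3: consequences.* By (3.7) and (3.11), applied to traces,

$$\mathbb E\|X\|^{2k}\le Cn\exp(Ck^2/d)(\theta\lambda_0^2)^k.$$

Taking $k=\lceil\sqrt{d\log n}\rceil$ gives $\mathbb E\|X\|\le\sqrt\theta\lambda_0+C\sqrt{\log n}$. Convex concentration then proves (i).

The upper bound in (ii) follows from (3.8) and (3.11). For the lower bound, the shapes with $v=k+1$ traverse a tree once in each direction. By (3.5) and the claim in Step 2, they contribute at least $cnk^{-3/2}\lambda_0^{2k}$ to $\mathbb E\operatorname{tr}(E^TE)^k$. For the remaining shapes use (3.8)–(3.10), this time with $N=k^2$. Their total contribution has modulus at most

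$$Cn\Big(\frac d{\beta^2k^2}\Big)^{k-1}\sum_s(\beta^2k^2)^{v-1}\omega_s\le\frac{Ck^2}d\,nk^{-3/2}\lambda_0^{2k}.$$

This proves (ii) for small $c_1$.

For (iii), note that $Z=\pm q^{3/2}\widehat E^q$ has zero diagonal. The bound on twentieth powers follows from (3.8) and (3.11). Next write $Z_{ij}=Z^0_{ij}+Z^1_{ij}$, according to whether the walk avoids or uses $\{i,j\}$. Since $Z^0_{ij}$ is independent of $A_{ij}$, the same two estimates give

$$\mathbb E\|A\circ Z\|_F^2\le2p\,\mathbb E\|Z^0\|_F^2+2\,\mathbb E\|Z^1\|_F^2\le Cpnq^{3/2}+Cn.$$

If $x_j$ are the singular values of $\widehat E$, then

$$\lambda_0\|Z\|_*-\langle E,Z\rangle=\lambda_0q^{3/2}\sum_jx_j^q(1-x_j)\le\frac{\lambda_0q^{3/2}}k\sum_jx_j^{2\lfloor k/2\rfloor}.$$

By (ii), the right side has mean $O(n\sqrt d/k)$.

Finally, $U=(\sum_jx_j^{2k})^{1/2k}$ is a convex, $O(d^{-1/2})$-Lipschitz function of the entries of $E$. By (ii) and concentration, its median $\mu$ is at least $1/2$, and

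$$\mathbb EU^{2k}\le\mu^{2k}\,\mathbb E\exp\big(4k(U-\mu)_+\big)\le C\mu^{2k}.$$

For small $c_1$, we have $U\ge(1-1/k)\mu$ and $\|\widehat E\|\le2$ outside an event of probability $C\exp(-cd/k^2)\le C/n$. In that case $\|Z\|_*\ge q^{3/2}U^{2k}/2\ge cn$. ∎

## 4. The Error of the Ranking

The direct estimate $\widetilde r$ of [14] maximizes $F(xe^T-ex^T)$ over nonnegative vectors of bounded sum. We take the bound to be $\alpha n$, so that both approaches use the same prior information. We compare it with the average winning probabilities of the completed matrix,

$$\widehat b=f(\widehat M)e/n.$$

Let $I(x)=\int_0^1w(x,y)\,dy$ and

$$\kappa=\frac2{\sqrt\pi}\int_0^1\frac{dx}{g'(x)\sqrt{I(x)}}.$$

**Theorem 4.1.** *Under (3.1),*

$$\sqrt d\;\mathbb EK(\widehat b,\widetilde r)\to0,$$

*while $\sqrt d\,\mathbb EK(\widehat b,r)$ and $\sqrt d\,\mathbb EK(\widetilde r,r)$ both converge to $\kappa$.*

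Thus the two rankings share all but a vanishing fraction of their mistakes.

*Proof.* Put $b=f(M)e/n$ and $\xi=Ee/d$. Call a random vector $z$ *admissible* if

$$z=b+\xi+a_nr^0+\eta,\qquad\mathbb E\|\eta\|_1=o(n/\sqrt d), \tag{4.1}$$

for deterministic numbers $a_n\to0$. By Lemma 4.3 below, it suffices to show that both rankings are induced by admissible vectors.

Multiply (2.5) by $e/d$. By (3.4) and Lemmas 2.2 and 4.2, the last three terms have expected $\ell_1$ norm $o(n/\sqrt d)$. It remains to identify $\lambda He/d$.

Write $M=\sigma(uv^T-vu^T)$, where $u=r^0/\|r^0\|_2$, $v=e/\sqrt n$, and $\sigma\asymp n$. Every subgradient $H$ satisfies $H\widehat M^T=P$, where $P=(\widehat M\widehat M^T)^{1/2}$. Hence $\sigma Hv=Pu-H\Delta^Tu$. Also

$$(P+\sigma)(P-\sigma)u=(\widehat M\widehat M^T-MM^T)u.$$

Since $P$ is positive semidefinite, these identities give

$$\|Hv-u\|_2\le3\|\Delta\|/\sigma+\|\Delta\|^2/\sigma^2.$$

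The right side tends to zero in mean. Together with (3.4), this shows that $\mathbb E\|\lambda Hv-\lambda_0u\|_2=o(\sqrt d)$. So $\widehat b$ is admissible, with

$$a_n=-\frac{L\sqrt n}{\sqrt d\,\|r^0\|_2}.$$

This bias is as large as the noise. It is harmless because it is a small multiple of the ratings themselves.

By the central limit theorem, each $\sqrt d\,\xi_i$ is asymptotically normal with variance bounded below. So (4.1) gives $\mathbb E\|\widehat b-b\|_1\ge cn/\sqrt d$. As $\|\widehat b-b\|_1\le\|\Delta\|_F$, this proves the remaining lower bound in Theorem 3.1.

We turn to $\widetilde r$. By [5, Theorem 3.1], with probability $1-O(n^{-7})$ the centered error $\delta$ of the unconstrained maximum likelihood estimate satisfies

$$\|\delta\|_2^2\le Cn/d,\qquad\|\delta\|_\infty^2\le C\log n/d.$$

On this event a translate of that estimate lies in $[0,\alpha]^n$, so $\widetilde r$ is such a translate. Let $\widetilde\Delta=\delta e^T-e\delta^T$ and $\widetilde b=f(M+\widetilde\Delta)e/n$. The vector $\widetilde b$ is ordered as $\widetilde r$ is. The likelihood equations read

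$$d(\widetilde b-b)=Ee-\big[\bar A\circ(f(M+\widetilde\Delta)-f(M))\big]e.$$

By Taylor's formula and (2.2), the last term has $\ell_1$ norm at most

$$2\sqrt n\,\|\bar A\circ W\|\,\|\delta\|_2+4(\|Ae\|_\infty+d)\|\delta\|_2^2.$$

Its mean on the event is $O(n)$, and the exceptional event is negligible. Thus $\widetilde b$ is admissible with $a_n=0$. ∎

The next lemma says that the fitted error is asymptotically uncorrelated with the schedule of comparisons. The error is already almost maximally aligned with $E$, and an uncorrelated perturbation of $E$ moves the spectral edge only at second order.

**Lemma 4.2.** *We have $\mathbb E\|\bar A\circ W\circ\Delta\|_\square=o(n\sqrt d)$.*

*Proof.* By (2.2), this norm divided by $n\sqrt d$ is bounded in $L^2$. So convergence in probability suffices. Fix $\tau\in(0,1)$, and let $\mathcal D$ be the set of skew-symmetric matrices $D$ with

$$\|D\|_\infty\le2\alpha,\qquad\|D\|_F\le\tau^2n,\qquad\|D\|_*\le R'+4\tau^2n.$$

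By (3.2) and the upper bound in Theorem 3.1, $\mathbb P(\Delta\in\mathcal D)\to1$.

For $x,y\in\{\pm1\}^n$, set $B_{ij}=\frac12(x_iy_j-x_jy_i)\bar A_{ij}W_{ij}$. Then $\langle B,\Delta\rangle=x^T(\bar A\circ W\circ\Delta)y$. Since $\mathbb E[E_{ij}\mid A]=0$, the matrix $E+\tau B$ meets the conditions of Lemma 3.2(i) with $\theta=1+\tau^2$. Hence $V=\sup_{D\in\mathcal D}\langle E+\tau B,D\rangle$ satisfies, uniformly in $x,y$,

$$\mathbb EV\le\lambda_0R'+(C\tau^2+o(1))n\sqrt d.$$

We use the following inequality from [10, Theorem 1.1]. Consider a supremum $V$ of sums of independent, centered, uniformly bounded terms, each sum having variance at most $\nu$. Then with probability at least $1-\exp(-t)$,

$$V\le\mathbb EV+C\sqrt{t(\nu+\mathbb EV)}+Ct.$$

Here $\nu\le C\tau^4dn$. Take $t=2n$ and a union bound over the $4^n$ choices of $x,y$. With probability tending to one, every choice satisfies $V\le\lambda_0R'+(C\tau^2+o(1))n\sqrt d$.

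If also $\Delta\in\mathcal D$, then (2.4) gives

$$\tau\langle B,\Delta\rangle\le V-\lambda R'\le|\lambda-\lambda_0|R'+(C\tau^2+o(1))n\sqrt d.$$

Apply (3.4), divide by $\tau$, and let $\tau\to0$ after $n\to\infty$. ∎

**Lemma 4.3.** *If $z$ and $z'$ are admissible, then $\sqrt d\,\mathbb EK(z,r)\to\kappa$ and $\sqrt d\,\mathbb EK(z,z')\to0$.*

*Proof.* Put $\zeta_i=\sqrt d\,\xi_i$, and $t_{ij}=\sqrt d(r_j-r_i)$ for $i<j$. By the mean value theorem,

$$\sqrt d(z_j-z_i)=s_{ij}t_{ij}+\zeta_j-\zeta_i+\sqrt d(\eta_j-\eta_i),$$

where $s_{ij}\ge c$ is deterministic. For fixed $T$, we have $s_{ij}=I(i/n)+o(1)$ uniformly over $t_{ij}\le T$. For each $i$ and $t$, at most $Cnt/\sqrt d$ indices $j>i$ have $t_{ij}\le t$.

A pair with $t_{ij}>T$ can be misordered only if $|\zeta_j-\zeta_i|\ge ct_{ij}$ or $\max(|\eta_i|,|\eta_j|)\ge c(r_j-r_i)$. By Chebyshev's inequality, the expected number of such pairs is at most

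$$C\sum_{t_{ij}>T}t_{ij}^{-2}+Cn\,\mathbb E\|\eta\|_1\le\Big(\frac CT+o(1)\Big)\frac{n^2}{\sqrt d}.$$

For pairs with $t_{ij}\le T$, let $\chi_{ij}=I(i/n)t_{ij}+\zeta_j-\zeta_i$. The variable $\zeta_j-\zeta_i$ is a sum of independent centered terms of size $O(d^{-1/2})$, and its variance is $2I(i/n)+o(1)$. It is therefore asymptotically normal, uniformly over these pairs.

For fixed $\epsilon>0$ and large $n$, the signs of $z_j-z_i$ and $\chi_{ij}$ agree unless $|\chi_{ij}|\le3\epsilon$ or $\sqrt d\max(|\eta_i|,|\eta_j|)>\epsilon$. The expected number of exceptions is at most $CT(\epsilon+o(1))n^2/\sqrt d$. The same variables $\chi_{ij}$ serve for $z$ and $z'$. Letting $\epsilon\to0$ and then $T\to\infty$ proves the second claim.

Let $\Phi$ be the standard normal distribution function. Consecutive values of $t_{ij}\le T$ differ by $(1+o(1))g'(i/n)\sqrt d/n$, which tends to zero. Hence

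$$\frac{\sqrt d}{\binom n2}\sum_{t_{ij}\le T}\mathbb P(\chi_{ij}<0)\to2\int_0^1\frac1{g'(x)}\int_0^T\Phi\Big(-t\sqrt{I(x)/2}\Big)\,dt\,dx.$$

As $T\to\infty$, the inner integral tends to $(\pi I(x))^{-1/2}$. This proves the first claim. ∎

## 5. Connection to Previous Work

The program (2.1) and its $d^{-1/2}$ bound are due to Davenport, Plan, van den Berg, and Wootters [7]. That rate is optimal over the whole nuclear norm ball. The faster rates we know of for low-rank one-bit models change the estimator. Bhaskar and Javanmard [3] constrain the rank. Lafond, Klopp, Moulines, and Salmon [11] obtain $\log n/d$ with a penalty chosen to exceed the norm of the noise by a constant factor.

By (3.4), the multiplier of (2.1) lies at the edge of the noise spectrum, where that argument does not apply. McRae and Zhang [15] bound under-regularized matrix regression in terms of a prescribed search rank, whereas (2.1) leaves the rank free. To our knowledge, Theorem 3.1 is the first to show that (2.1) nearly reaches the minimax rate $1/d$ of [18] for sparse comparisons, and the first to show that it misses this rate for dense ones.

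Gleich and Lim [9] proposed ranking by completion followed by row averaging. Lee and Chen [13] study nuclear norm constrained likelihood for intransitive comparisons, and obtain entrywise guarantees after a refinement step. Efficient inference in matrix completion is known after debiasing a penalized estimate [6]. Theorem 4.1 needs no refitting, truncation, or debiasing. The linear expansion of the direct estimate is known [5, 8], and $\kappa$ follows from it by a routine calculation. What is new is that the overfitted matrix obeys the same expansion, up to a term that does not affect the ranking.

Several tools are borrowed. Inequality (3.2) is the usual decomposability argument [17]. Comparing moments with those of a smaller dense matrix is an idea of Bandeira and van Handel [2], developed further in [12]. Here we keep the variance profile in the comparison, so that the local law of [1] can be transferred. Fitting both possible labels of an unseen observation, as in Lemma 2.2, also appears in the work of Mourtada and Gaïffas [16].

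## 6. Conclusion

Ignoring the structure of a pairwise comparison matrix costs a polynomial factor in mean squared error once $d$ is polynomially larger than $n^{4/7}$. It costs at most a constant factor in the Borda ranking. It costs asymptotically nothing if probabilities are averaged in place of log-odds. These results concern a fixed rating range and large $n$, so they do not conflict with the finite-sample experiment in [14].

Three points remain open. We have not removed the factor $\sqrt{\log n}$ from Theorem 3.1. We have not found the leading constant for the log-odds Borda count. Our proofs also need $\alpha$ to exceed the range of the ratings strictly, and they do not cover equality.
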